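# Ensembles Outlast Slots: The Memory Lifetime of the K-winner Modern Hopfield Network in the Sparse Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

A memory can be given a neuron of its own, or it can be spread over an ensemble of neurons shared with many other memories. Bhandarkar and McClelland (2025) introduced a network of the second kind, the K-winner modern Hopfield network (MHN), and left its theory open. We determine its forgetting curve in a large-network limit, with the learning rule and initialization unchanged. We assume independent random patterns, vanishing pattern density $s$ and connection density $f$, a learning rate of order $s$, and ensembles of order $\log(1/s)/f$ neurons. Both layers must be large relative to $1/s$ and $1/f$, and the training stream must be long but polynomially bounded.

In this limit the forgetting curve is a step. Retrieval accuracy tends to one below an explicit age and to zero above it. With suitable parameters, this age exceeds $0.066/(s\log(1/s))$ times the number of slots in a slot-based MHN with as many weights. The gain can be polynomial in the network size, and it comes with asymptotically perfect accuracy for recent memories. The main step is a proof that the learning rule equalizes the use of its neurons without any homeostatic mechanism. We also show that the same ensembles approximate the output and backward learning signals of a recency-weighted softmax attention head, for random sparse keys, values and items, and for sufficiently strong queries that involve a bounded number of stored items.

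## 1 Introduction

The simplest way to keep memories apart is to store each one in its own place. The modern Hopfield network (MHN) [2, 3] does this with the weights of one hidden neuron per memory, so each hidden neuron serves as a *slot*. Theories of the hippocampus since Marr [4] have instead used overlapping ensembles of neurons.

Bhandarkar and McClelland [1] connected the two views with the K-winner MHN. Each new pattern selects the $k_h$ hidden neurons that respond to it most strongly, and these neurons move their weights part of the way toward it. To decide whether this network makes better use of its weights than a slot-based one, we must address three issues.

**1. Sharing neurons creates interference.** In the simulations of [1], the K-winner MHN discriminated old memories from new patterns better than a 1-winner MHN with equally many weights. However, it recalled recent memories less accurately. Raising its connectivity restored that accuracy and shortened the advantage. The authors suggested that this trade-off extends across the model family. They derived the forgetting curve of the 1-winner network, and asked for the general law and for K-winner networks that are both accurate and long-lived.

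Sparse coding is known to help when the neurons that represent each memory are specified from outside. This goes back to Willshaw et al. [5], and rigorous results for fixed collections of patterns include [6, 7]. Networks that gradually overwrite old memories were analyzed in [8, 9, 10]. Two-layer memories whose hidden neurons are recruited at random were studied in [11, 12]. The order of the capacity we obtain is familiar from this literature, and some of these models have larger constants. Their analyses do not cover a network whose own weights decide where each memory is written.

**2. A network that chooses its own ensembles may choose badly.** In the K-winner MHN, the weights select the winners and the winners change the weights. Such feedback can let a few neurons absorb most inputs while others fall silent. Competitive learning is therefore often given an extra mechanism to equalize use [13, 14]. The K-winner MHN has none.

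Recent two-layer memories leave this difficulty unresolved. Alonso and Krichmar [15] learn online by growing neurons, and guarantee one memory per hidden neuron. Shafiei Kafraj, Krotov and Latham [16] obtain exponentially many fixed points with distributed codes. They store prescribed patterns by gradient-based training and leave a biologically plausible rule to future work.

Section 2 resolves both issues for the K-winner MHN in a sparse limit. After a transient, every neuron has almost the same chance of winning at every step. From this we derive the age at which recall fails, including its leading constant.

**3. Stored context must also support learning.** Attention can be expressed through slots [3] and approximated by sparse distributed memory [17]. A transformer also sends error signals back to the items in its context. Bhandarkar and McClelland approximated this by reinstating past items from a 1-winner network. They proposed that ensembles could play the same role, but did not test this. Section 3 proves a version of their proposal for attention concentrated on a bounded number of items.

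In summary, we obtain a sharp lifetime for the unmodified K-winner MHN in the sparse limit, and show that its advantage over slots is unbounded. To our knowledge, no rigorous forgetting law was previously known for this model with more than one winner.

## 2 Memory Lifetime in the Sparse, Distributed Model

### 2.1 Model Design

We use the model of [1]. There are $n_v$ visible and $n_h$ hidden neurons. Hidden neuron $i$ is connected to a set $F_i$ of $fn_v$ visible neurons, and these sets are independent and uniformly random. The weights $W_{ij}$, $j\in F_i$, start as independent uniform variables on $(0,1)$. All other entries of $W$ are zero.

The patterns $x_1,\dots,x_H$ are independent uniform binary vectors with exactly $k_v=s_vn_v$ ones. At step $t$, the $k_h$ neurons with the largest inputs $W_i\cdot x_t$ form the *ensemble* $Z_t$. They *win*, and their weights change by

$$W_{ij}\leftarrow W_{ij}+\epsilon\,(x_{tj}-W_{ij}),\qquad i\in Z_t,\ j\in F_i. \tag{1}$$

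The return weights $W'_{ji}$ have the same connections and follow the same rule. Their initial values may be copies of the $W_{ij}$ or independent draws.

After step $H$ the weights are frozen. The pattern of *age* $a$ is $x_{H-a+1}$. A cue of level $c\in(0,1]$ keeps a random fraction $c$ of a pattern's ones. The cue activates the $k_h$ hidden neurons with the largest inputs. These activate the $k_v$ visible neurons with the largest summed return weights. Ties are broken by index. The *accuracy* $\rho$ is the fraction of the pattern's ones that appear in the output.

As in [1], the *parameter-matched 1-winner MHN* is fully connected and has $fn_h$ hidden neurons.

**The sparse regime.** Let $n_v\to\infty$. Call a quantity *small* if it is $O((\log n_v)^{-C})$ for every $C$. We assume:

1. $s_v/\epsilon\to\lambda$ and $k_hf/\log(1/s_v)\to\kappa$, with $\lambda,\kappa\in(0,\infty)$.
2. The quantities $s_v$, $f$, $(s_v^2f^3n_v)^{-1}$ and $(s_vf^3n_h)^{-1}$ are small.
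3. $H\ge 2n_vn_h$, and $H$ is bounded by a polynomial in $n_v$.

For example, the second condition holds for $n_h=n_v$, $s_v=n_v^{-\alpha}$ and $f=n_v^{-\beta}$ whenever $\alpha,\beta>0$ and $2\alpha+3\beta<1$. All logarithms are natural.

### 2.2 Results

Define

$$T_0=\frac{n_h}{\epsilon k_h},\qquad \Lambda(\theta)=\exp\Big(\lambda\int_0^1\frac{e^{\theta z}-1}{z}\,dz\Big)-1,\qquad I_\lambda(y)=\sup_{\theta\in\mathbb R}\{\theta y-\Lambda(\theta)\}. \tag{2}$$

On $(0,\infty)$, the function $I_\lambda$ is finite and convex, and it vanishes only at $\lambda$.

**Theorem 1.** *Assume the sparse regime, and fix $c\in(0,1]$ and $\delta\in(0,1)$. Suppose that $\kappa I_\lambda(\lambda+1)>1$. Let $\tau_*>0$ be the unique solution of*

$$\kappa\, I_\lambda(\lambda+e^{-\tau_*})=1, \tag{3}$$

*and put $T=\tau_*T_0$. For any deterministic sequence of ages $a\le H$, the accuracy from a cue of level $c$ satisfies*

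$$\rho\to1\ \text{ if } a\le(1-\delta)T,\qquad\qquad \rho\to0\ \text{ if } a\ge(1+\delta)T,$$

*in probability. If instead $\kappa I_\lambda(\lambda+1)<1$, then $\rho\to0$ at every age. In both cases, $\rho\to0$ for an independent pattern that was never stored.*

The last assertion shows that high accuracy reflects storage, since the network cannot simply copy its cue. In terms of the number $fn_h$ of slots in the parameter-matched network, the lifetime is

$$T=(1+o(1))\,\frac{\lambda\tau_*}{\kappa}\cdot\frac{fn_h}{s_v\log(1/s_v)}. \tag{4}$$

**Corollary 2.** *The supremum of the constant $\lambda\tau_*/\kappa$ over the sparse regime is*

$$\Gamma=\sup_{\lambda,\tau>0}\lambda\tau\, I_\lambda(\lambda+e^{-\tau}),\qquad 0.066<\Gamma\le\frac1{2e}.$$

*For the same patterns, the following hold with probability tending to one.*

1. *The parameter-matched 1-winner MHN recalls at most $fn_h$ patterns with accuracy above $2/3$, whatever its weights.*
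2. *A memory whose map from cues to $k_v$-sparse outputs is specified by $B$ bits recalls at most $3B/(k_v\log(1/s_v))$ patterns from half cues with accuracy at least $3/4$.*

Thus the K-winner MHN accurately recalls all but a vanishing fraction of its last $T$ patterns. The slot-based network recalls only a vanishing fraction of them, under any policy for allocating slots. For instance, take $n_h=n_v=n$, $s_v=n^{-0.4}$ and $f=n^{-0.05}$. The slot-based network holds at most $n^{0.95}$ memories. The K-winner MHN holds on the order of $n^{1.35}/\log n$, far more than it has neurons.

By the second item, no memory with a bounded number of bits per weight achieves a larger order of magnitude. We use this only as a benchmark, since the weights in (1) are real numbers.

### 2.3 Accuracy and Retention Across the Model Family

Equation (3) describes a competition in the output layer. At age $\tau T_0$, a cue still selects exactly its original ensemble. After normalization, the correct visible neurons receive input close to $\lambda+e^{-\tau}$. An incorrect neuron reaches that level with probability about $s_v^{\kappa I_\lambda(\lambda+e^{-\tau})}$. There are about $1/s_v$ incorrect neurons for each correct one, so recall fails when the exponent drops below one.

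This also describes the trade-off raised in [1]. When $\kappa$ is too low, even the newest memory is lost. When $\kappa$ is very high, each memory overwrites more weights than it needs, and the lifetime shortens. At the value of $\kappa$ that maximizes the lifetime, accuracy for recent memories still tends to one.

**Remark 3.** Numerical evaluation suggests that $\Gamma\approx0.0662$, attained near $\lambda=0.30$ and $\kappa=2.8$. This corresponds to about $0.095$ bits per connection. The two main simulations in [1] have $s_v/\epsilon=1/3$, for which the threshold $1/I_\lambda(\lambda+1)$ is about $1.16$. Their values of $\kappa$ are $1.09$ and $2.17$, and only the second showed near-perfect initial recall. Also, the gain $0.066/(s_v\log(1/s_v))$ exceeds one only for $s_v$ below about $0.016$, whereas those simulations used $s_v=0.1$. These comparisons are extrapolations. Theorem 1 gives no error bound at the simulated sizes.

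## 3 Ensemble-Based Attention and Credit Assignment

### 3.1 A Baseline Attention Head

Suppose that step $t$ supplies a key $x_t$, a value $v_t$ and an item code $z_t$. All are independent uniform patterns with $k_v$ ones. The context consists of the last $\lfloor T_0\rfloor$ steps, which carry recency factors $\omega_t=e^{-(H-t)/T_0}\in[1/e,1]$.

Given a query $q$, the baseline head computes

$$\alpha_t=\operatorname{softmax}_t(\omega_t\,x_t\cdot q/k_v),\qquad \hat y=\sum_t\alpha_t\omega_tv_t.$$

Write the gradient of the loss with respect to $\hat y$ as $\mathbf e/k_v$. Put $g_t=\omega_t\,\mathbf e\cdot v_t/k_v$ and $\alpha'_t=\alpha_t(g_t-\sum_u\alpha_ug_u)$. Consider the four vectors

$$\sum_t\alpha_t\omega_tv_t,\qquad \sum_t\alpha'_t\omega_tx_t,\qquad \sum_t\alpha_t\omega_tz_t,\qquad \sum_t\alpha'_t\omega_tz_t. \tag{5}$$

The first is the output. The second, divided by $k_v$, is the gradient with respect to $q$. Backpropagation trains linear value and key encoders with the sums $\sum_t(\partial\mathcal L/\partial v_t)z_t^T$ and $\sum_t(\partial\mathcal L/\partial x_t)z_t^T$. These are the outer products of $\mathbf e/k_v$ with the third vector and of $q/k_v$ with the fourth. Hence (5) contains everything that the forward and backward passes need from the past.

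### 3.2 Model Implementation and Results

Following the reinstatement scheme of [1], give each hidden neuron key, value and item weights, $W^x=W$, $W^v$ and $W^z$. All three use the connections $F_i$, start in $[0,1]$, and follow rule (1) with their respective patterns. The key alone selects the ensemble.

At query time, the hidden layer computes

$$\tilde\alpha=\operatorname{softmax}\Big(\frac{W^xq}{\epsilon fk_v}\Big),\qquad \tilde g=\frac{W^v\mathbf e}{\epsilon fk_v},\qquad \tilde\alpha'_i=\tilde\alpha_i(\tilde g_i-\tilde\alpha\cdot\tilde g).$$

A hidden vector $\pi$ is read out through $W^\bullet$ as the vector with entries

$$\psi\Big(\sum_i\pi_i\Big(\frac{W^\bullet_{ij}}{\epsilon f}-\lambda\Big)\Big). \tag{6}$$

Here $\psi$ sets inputs of magnitude at most a fixed threshold to zero, and clips the rest to $[-2,2]$. The estimates of (5) are obtained by reading $\tilde\alpha$ through $W^v$, $\tilde\alpha'$ through $W^x$, and both through $W^z$.

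**Theorem 4.** *Fix $R\ge1$, $\delta>0$ and $\lambda>0$. There are a threshold for $\psi$ and a constant $\kappa_0$ such that the following holds in the sparse regime with $\kappa\ge\kappa_0$. Let $A$ be a deterministic set of at most $R$ context steps. With probability tending to one, for all*

$$q=\sum_{t\in A}q_tx_t,\quad \mathbf e=\sum_{t\in A}e_tv_t\qquad\text{with}\quad |e_t|\le1,\quad |q_t|\le\log^3n_v,\quad \max_{t\in A}\omega_tq_t\ge\log^2n_v,$$

*each estimate is within Euclidean distance $\delta\sqrt{k_v}$ of the corresponding vector in (5).*

A single pattern has norm $\sqrt{k_v}$. The condition on $q$ confines attention to $A$, but allows it to be graded within $A$. The network uses $O(k_v\log(1/s_v))$ weights per context item. Giving each item a fully connected neuron of its own uses $3n_v$.

## 4 Discussion

In the sparse regime, ensembles make better use of weights than slots do, by a factor that grows without bound. This requires no write pointer, usage counter or external source of random codes. The balance comes from rule (1) itself. A neuron with unusually large weights can win on unremarkable inputs, and learning those inputs lowers its weights. A neuron with unusually small weights wins only on strong inputs, and learning those raises them.

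Several questions remain. Our results are asymptotic and concern independent patterns. They do not cover fixed densities $s_v$ and $f$, hierarchically structured patterns, or the sensitivity measure $d'$ used in [1]. The constant $\Gamma$ is optimal only within the regime we study. Theorem 4 concerns one query step with random keys and values. Whether encoders trained with these signals keep their keys suitable for shared storage is open.

# Supplementary Information (SI)

## A Theoretical Analysis of the K-winner MHN

Write $s=s_v$, $k=k_v$, $K=k_h$, $d=fn_v$, $L=\log n_v$ and $\ell=\log(1/s)$. Then $\epsilon\asymp s\ge n_v^{-1/2}$ and $K=O(L/f)$.

The symbol $\eta$ denotes a small quantity and $C$ a constant. Both may change from line to line. A quantity is *negligible*, written $\mathrm{negl}$, if it is $O(n_v^{-C})$ for every $C$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. All such bounds are deterministic and uniform over neurons, times and states. A small quantity stays small when multiplied by a power of $L$.

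Theorem 1 rests on two propositions. The first concerns the choice of ensembles and is proved in Sections A.1–A.3. The second, Proposition 10, concerns the output layer.

**Proposition 5.** *W.o.p., for all $n_vn_h\le t<H$ and $i\ne i'$, the probabilities conditional on the first $t$ steps satisfy*

$$P(i\in Z_{t+1})=(1\pm\eta)\frac K{n_h},\qquad P(i,i'\in Z_{t+1})\le2\Big(\frac K{n_h}\Big)^2.$$

Conditioning on the past always includes the connections and initial weights.

### A.1 Geometry of the Weights

Let $U_i$ be the initial weights of neuron $i$, and put $\xi_t=x_t-s\mathbf 1$. If the neuron has won $m$ times, put $u_i=(1-\epsilon)^m$. Put $w_{it}=\epsilon(1-\epsilon)^l$ if it won at step $t$ and $l$ times since, and $w_{it}=0$ otherwise. On $F_i$,

$$W_i=u_iU_i+\sum_tw_{it}x_t=s\mathbf 1+u_i(U_i-s\mathbf 1)+\sum_tw_{it}\xi_t, \tag{S1}$$

where $\sum_tw_{it}=1-u_i$ and $\sum_tw_{it}^2=\epsilon(1-u_i^2)/(2-\epsilon)$.

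Write $\langle y,z\rangle_i=\sum_{j\in F_i}y_jz_j$. Call the data up to a given time *typical* if the following hold for all $i\neq i'$ and all $t\ne t'$ up to that time.

- $|\langle\mathbf 1,\xi_t\rangle_i|$ and $|\langle U_i,\xi_t\rangle_i|$ are at most $L\sqrt{sd}$, and $|\langle\xi_t,\xi_{t'}\rangle_i|\le Ls\sqrt d$.
- $\langle\mathbf 1,U_i\rangle_i=d/2\pm L\sqrt d$ and $\langle U_i,U_i\rangle_i=d/3\pm L\sqrt d$.
- $F_i\cap F_{i'}$ has at most $2fd$ elements. At most $2sfd$ are active in $x_t$, and at most $2s^2fd$ are active in both $x_t$ and $x_{t'}$.

Bernstein's inequality holds for sampling without replacement [S1], and $s^2fd$ exceeds every power of $L$. Applying it to one random object at a time shows that the data up to time $H$ are typical w.o.p.

For $U$ uniform on $(0,1)$, define

$$Q(u)=\mathbb E(s+u(U-s))^2+\frac{\epsilon}{2-\epsilon}(1-u^2)s(1-s).$$

On $[0,1]$ we have $Q(u)\asymp(u+s)^2$ and $|Q'(u)|\le C(u+s)$.

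**Lemma 6.** *As long as the data are typical, the following hold for all $i\ne i'$.*

1. $\sum_jW_{ij}=d\big(s+u_i(\tfrac12-s)\big)+O\big(L\sqrt d\,(u_i+\sqrt s)\big)$.
2. $\|W_i\|^2=(1\pm\eta)\,dQ(u_i)$ *and* $0\le W_i\cdot W_{i'}\le Cfd(u_i+s)(u_{i'}+s)$.
3. $u_i-u_{i'}\le\eta_1(u_i+s)$, *where $\eta_1=\epsilon+C_1L/(s\sqrt d)$ is small and $C_1\geq 1$ is a constant.*

*Proof.* Item 1 follows by summing (S1). Squaring (S1) gives $dQ(u_i)$ with error

$$O\big(L\sqrt d\,(u_i+s)^2+L\sqrt{sd}\,(u_i+s)+Ls\sqrt d\big).$$

The relative error is $O(L/(s\sqrt d))$. The first form of (S1) and the bounds on $F_i\cap F_{i'}$ give

$$W_i\cdot W_{i'}\le2fd\,\big(u_iu_{i'}+s(u_i+u_{i'})+s^2+s\epsilon\big).$$

This proves item 2.

Item 3 says that $(1-\eta_1)u_i\le u_{i'}+\eta_1s$. This holds initially. It is preserved by every step except possibly one in which $i'$ wins and $i$ does not. For the pattern $x$ presented at such a step, typicality gives

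$$W_i\cdot x=sd\big(s+u_i(\tfrac12-s)\big)+O\big(L\sqrt d\,(u_i+s)\big),$$

and likewise for $i'$. Since $W_{i'}\cdot x\ge W_i\cdot x$, we have $u_i-u_{i'}\le C_1L(u_i+s)/(s\sqrt d)$ before the step. Afterward the difference is $(1-\epsilon)(u_i-u_{i'})+\epsilon u_i\le\eta_1(u_i+s)$. ∎

Let $t_1$ be the first time that $\min_iu_i\le\eta_1s$. Some neuron wins at least a fraction $K/n_h$ of the steps, so $t_1\le CLT_0$. For typical data,

$$\min_iu_i\ge\eta_1s/2\ \text{ at time }t_1,\qquad\max_iu_i\le3\eta_1s\ \text{ from time $t_1$ on.} \tag{S2}$$

Put $\sigma^2=s(1-s)dQ(u_1)$ before time $t_1$, and $\sigma^2=s(1-s)dQ(0)$ from then on. Lemma 6 shows that every entry of $s(1-s)WW^T/\sigma^2$ is within $\eta$ of the corresponding entry of the identity matrix.

For a new pattern $x=s\mathbf 1+\xi$, the winners are the neurons with the largest values of

$$h_i=b_i+\frac{W_i\cdot\xi}{\sigma},\qquad\text{where}\quad b_i=\frac s\sigma\Big(\sum_jW_{ij}-sd\Big).$$

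We call $b_i$ the *bias*. From time $t_1$ on, a win changes it by

$$b_i\leftarrow(1-\epsilon)b_i+\epsilon J_i,\qquad J_i=s\langle\mathbf 1,\xi\rangle_i/\sigma. \tag{S3}$$

Put $r=s^2/Q(0)$, which tends to $2\lambda/(1+2\lambda)\in(0,1)$. For typical data, $|J_i|\le L$.

Finally, put $X_{ij}=\epsilon^{-1}\sum_tw_{it}x_{tj}$. Call a time *regular* if the data so far are typical and no $X_{ij}$ with $j\in F_i$ has yet exceeded $L^2$. At a regular time $W_{ij}\le u_i+\epsilon L^2$, so

$$\max_{i,j}W_{ij}/\sigma\le\chi:=CL^2/\sqrt{sd}. \tag{S4}$$

Both $\chi$ and $n_vs\chi^3=O\big(L^6/\sqrt{sf^3n_v}\big)$ are small.

### A.2 Comparison with a Gaussian Competition

Consider a competition whose winners are the $K$ largest of the numbers $b_i+g_i$, where the $g_i$ are independent standard Gaussians. Let $p_A$ be the probability that all neurons in $A$ win. Put $p_i=p_{\{i\}}$ and $\mu_i=\mathbb E[b_i+g_i\mid i\text{ wins}]$.

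We use the following *shift bound*. Translating at most two of the $g_i$ by a small amount changes the probability of any event by a factor $1\pm\eta$ and a negligible term. Indeed, the density ratio is $1\pm\eta$ when those coordinates lie in $[-L,L]$.

**Lemma 7.** *Condition on the past at a regular time. Let $x$ be the next pattern and $Z$ its ensemble. For $|A|\in\{1,2\}$,*

$$P(A\subset Z)=(1\pm\eta)p_A\pm\mathrm{negl}.$$

*The same estimate holds conditionally on $x_j=1$, for any $j$. From time $t_1$ on,*

$$\mathbb E[J_i;\,i\in Z]=p_i\big(r(\mu_i-b_i)\pm\eta\big)\pm\mathrm{negl}.$$

The proof uses Lindeberg replacement with a smoothed order statistic, in the tradition of [S2, S3, S4]. Since winning is rare, we keep the errors multiplicative.

*Proof.* Put $K'=K-|A|+1$, and let $\Theta(h)$ be the $K'$th largest coordinate of $h$ outside $A$. Put $G=\min_{i\in A}(h_i-\Theta(h))$. The event $A\subset Z$ lies between $\{G>0\}$ and $\{G\ge0\}$.

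For the last assertion, take $A=\{i\}$, append $J_i$ to $h$, and include $J_i-z$ in the minimum, for a fixed real $z$. The new coordinate comes from an extra weight row $s\mathbf 1_{F_i}$, which also satisfies (S4). Its Gaussian counterpart is $rg_i+\sqrt{r-r^2}\,g_0$, where $g_0$ is another independent standard Gaussian. In either case, $G$ is 2-Lipschitz in the maximum norm.

*Step 1: independent coordinates.* Couple $x$ with a vector of independent Bernoulli($s$) entries by taking two initial segments of one random permutation. They differ on a uniformly random set, whose size is at most $L\sqrt k$ w.o.p. By Lemma 6, (S4) and Bernstein's inequality, each coordinate of $h$ changes by $O(L\sqrt f+L^2\chi)$ w.o.p. This is small. Conditioning on $x_j=1$ is achieved by at most one further swap, which changes each coordinate by at most $\chi$.

For Bernoulli input, the covariance matrix of $h$ is entrywise within $\eta$ of that of its Gaussian counterpart. This includes the appended coordinate. Its variance is $r$, its covariance with $h_i$ is $r\pm\eta$ by Lemma 6, and its other covariances are $O(f)$ by typicality.

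Fix a small $\eta_0$ that bounds the coupling error, the covariance error, $\chi$ and $n_vs\chi^3$. Put $\beta=\eta_0^{-1/4}$ and $\gamma=L^2/\beta$. Then $\gamma$ is small and $\gamma\gg\eta_0$.

*Step 2: smoothing.* Let $S(y)=1/(1+e^{-y})$. Define the smooth function $\tilde\Theta(h)$ by

$$\sum_{l\notin A}S\big(\beta(h_l-\tilde\Theta)\big)=K'-\tfrac12.$$

Evaluating the sum at $\Theta\pm\beta^{-1}\log(2n_h)$ shows that $|\tilde\Theta-\Theta|\le\beta^{-1}\log(2n_h)$.

Write $\|D^p\cdot\|_1$ for the sum of the absolute values of all partial derivatives of order $p$. For $l\notin A$, put $\psi_l=\log S'(\beta(h_l-\tilde\Theta))$. Implicit differentiation gives

$$\pi_l:=\partial_l\tilde\Theta=\frac{e^{\psi_l}}{\sum_me^{\psi_m}},\qquad D\pi_l=\pi_l\Big(D\psi_l-\sum_m\pi_mD\psi_m\Big).$$

The first two derivatives of $\log S'$ are bounded by one. Hence $\|D\psi_l\|_1\le2\beta$ and $\|D\pi_l\|_1\le4\beta\pi_l$, so $\|D^2\tilde\Theta\|_1\le4\beta$. It follows that $\|D^2\psi_l\|_1\le C\beta^2$ and $\|D^2\pi_l\|_1\le C\beta^2\pi_l$. Thus $\|D^3\tilde\Theta\|_1\le C\beta^2$.

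Define

$$\varphi_\pm=\prod_{i\in A}S\big(\beta(h_i-\tilde\Theta\pm\gamma)\big),$$

with the extra factor $S(\beta(J_i-z\pm\gamma))$ when $J_i$ is appended. Since $\beta\gamma=L^2$, the following hold up to negligible terms:

$$\mathbf 1\{G\ge2\gamma\}\le\varphi_-\le\mathbf 1\{G>\gamma/2\},\qquad \mathbf 1\{G\ge-\gamma/2\}\le\varphi_+\le\mathbf 1\{G\ge-2\gamma\}. \tag{S5}$$

The first three derivatives of $\log S$ are bounded. For $\varphi=\varphi_\pm$ and $1\le p\le3$, the chain rule therefore gives

$$\|D^p\varphi\|_1\le C\beta^p\varphi,\qquad\varphi(h+y)\le e^{C\beta\|y\|_\infty}\varphi(h). \tag{S6}$$

*Step 3: replacement.* Replace the centered Bernoulli entries one at a time by Gaussians of variance $s(1-s)$. At each replacement, expand $\varphi$ to second order around the vector $h^\circ$ in which that entry is omitted. The first two moments agree. By (S4) and (S6), each expected remainder is at most $Cs\beta^3\chi^3\,\mathbb E\varphi(h^\circ)$.

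Since $\beta\chi\to0$, (S6) also shows that restoring either entry changes $\mathbb E\varphi(h^\circ)$ by at most a factor two. Each replacement thus multiplies $\mathbb E\varphi$ by $1+O(s\beta^3\chi^3)$. All $n_v$ replacements together multiply it by $1+O(\eta_0^{1/4})$.

Next interpolate linearly between the resulting covariance matrix and the target one. By Gaussian integration by parts, the derivative of $\mathbb E\varphi$ along this path has magnitude at most $\eta_0\mathbb E\|D^2\varphi\|_1\le C\eta_0\beta^2\,\mathbb E\varphi$. This gives a further factor $1+O(\eta_0^{1/2})$.

*Step 4: removing the smoothing.* In the Gaussian competition, adding $4\gamma/r$ to each $g_i$ with $i\in A$ raises $G$ by at least $4\gamma$. By the shift bound, $P(G\ge-2\gamma)$ and $P(G\ge2\gamma)$ agree up to a factor $1\pm\eta$ and a negligible term. Together with (S5), this proves the probability estimates.

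It also proves the same comparison for $P(i\in Z,\ J_i>z)$, uniformly in $z$. Integrating over $|z|\le L$ gives the last assertion, because the tails of $J_i$ beyond this range contribute negligibly in both models. ∎

The next lemma supplies the restoring force on the biases. Let $\mu$ be the value of $\mu_i$ when all biases are zero. Then $0\le\mu\le\sqrt{2\log n_h}$.

**Lemma 8.** *For every bias vector and every $i$,*

$$b_{\min}+\mu\le\mu_i\le b_{\max}+\mu.$$

*If $b_{\max}-b_i$ is small, then $p_i\ge K/(2n_h)$. If $b_{\max}-b_{\min}$ is small and $|A|\le2$, then $p_A$ is $1\pm\eta$ times its value for equal biases.*

*Proof.* The last two assertions follow from monotonicity in the biases and the shift bound. For the first we use a likelihood ratio comparison (see [S5] for this method).

Let $\phi$ and $\Phi$ be the standard Gaussian density and distribution function. Let $N_z$ count the neurons $l\ne i$ with $b_l+g_l>z$, and put $\Psi(z)=P(N_z\le K-1)$. Given that $i$ wins, its score has density proportional to $\phi(z-b_i)\Psi(z)$. Moreover,

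$$\frac{\Psi'(z)}{\Psi(z)}=\sum_{l\ne i}\frac{\phi(z-b_l)}{\Phi(z-b_l)}\,P\big(b_l+g_l\le z,\ N_z=K-1\ \big|\ N_z\le K-1\big).$$

Each ratio $\phi(z-b_l)/\Phi(z-b_l)$ increases with $b_l$. The probabilities sum to $(n_h-K)P(N_z=K-1\mid N_z\le K-1)$.

This sum also increases with each $b_l$. To see this, write $N_z=N'+\mathbf 1\{b_l+g_l>z\}$. As a sum of independent Bernoulli variables, $N'$ has a log-concave law. Therefore raising $b_l$ increases $N_z$ in likelihood ratio order.

It follows that the logarithmic derivative of $\phi(z-b_i)\Psi(z)$ lies between its values when all biases equal $b_{\min}$ and when all equal $b_{\max}$. The three densities are thus ordered by likelihood ratio, and their means are ordered accordingly. ∎

### A.3 The Network Balances Itself

*Proof of Proposition 5.* We first show that all times up to $H$ are regular w.o.p. A win replaces $X_{ij}$ by $(1-\epsilon)X_{ij}+x_j$. At a regular time, Lemma 7 gives

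$$P(i\in Z,\ x_j=1)\le2sP(i\in Z)+\mathrm{negl}.$$

If $X_{ij}\ge L$, the next step therefore multiplies $e^{X_{ij}}$ in expectation by at most

$$1+\big(2(e-1)s-\epsilon L/2\big)P(i\in Z)+\mathrm{negl}\le1+\mathrm{negl}.$$

If $X_{ij}<L$, the next value of $e^{X_{ij}}$ is at most $e^{L+1}$. Stopping at the first irregular time or at $H$, we obtain $\mathbb Ee^{X_{ij}}\le CHe^L$. Markov's inequality and a union bound show that w.o.p. no $X_{ij}$ exceeds $L^2$ at this stopping time. The data are typical w.o.p., so the claim follows.

We now control the biases with exponential potentials, as in the analysis of balanced allocations [S6]. From time $t_1$ on, put $\Delta_i=b_i-r\mu$. By (S3), a win adds $\epsilon(J_i-b_i)$ to $\Delta_i$. At a regular time with $|\Delta_i|\le3L$, Lemmas 7 and 8 give the following bounds, up to negligible terms and for some small $\eta_2$:

$$p_i\big(r(\Delta_{\min}-\Delta_i)-\Delta_i-\eta_2\big)\le\mathbb E[J_i-b_i;\,i\in Z]\le p_i\big(r(\Delta_{\max}-\Delta_i)-\Delta_i+\eta_2\big). \tag{S7}$$

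Put $\zeta=4\eta_2+\epsilon^{1/4}$ and $\theta=L^2/\zeta$. For each sign define

$$V^\pm=\sum_ie^{\pm\theta\Delta_i},$$

and set $V^\pm=0$ from the first irregular time on. We may therefore truncate $J_i$ to $[-L,L]$, which affects (S7) negligibly. A win then replaces $\Delta_i$ by a number within $2\epsilon L$ of $(1-\epsilon)\Delta_i$. Note that $\theta\epsilon L$ is small.

Fix a sign, and let $D=\max_i(\pm\Delta_i)$. If $D\le3\zeta$, the next value of $V^\pm$ is at most $n_he^{3L^2+1}$.

Suppose that $D>3\zeta$. The neurons with $\pm\Delta_i\le D-\zeta$ contribute at most $n_he^{1-L^2}V^\pm$, both before and after the step. Every other neuron has $\pm\Delta_i>2\zeta$. We claim that its term is multiplied in expectation by at most

$$1-p_i\epsilon L^2/2+\mathrm{negl}. \tag{S8}$$

If $\pm\Delta_i\le3L$, then (S7) bounds the expected change of $\pm\Delta_i$ by $-\tfrac34\epsilon\zeta p_i+\mathrm{negl}$. Taylor's formula gives a factor of at most

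$$1-\tfrac34\epsilon L^2p_i+C\theta^2\epsilon^2L^2p_i+\mathrm{negl}.$$

Since $\theta^2\epsilon$ is small, (S8) follows. If $\pm\Delta_i>3L$, every win lowers $\pm\Delta_i$ by at least $\epsilon L$, which again gives (S8).

For the plus sign, these neurons have $p_i\ge K/(2n_h)$ by Lemma 8. In all cases, conditionally on the past,

$$\mathbb EV^+_{t+1}\le(1-1/T_0)V^+_t+n_he^{3L^2+1},\qquad \mathbb EV^-_{t+1}\le(1+\mathrm{negl})V^-_t+n_he^{3L^2+1}.$$

If $t_1$ is regular, Lemma 6 and (S2) give $b_i\asymp\eta_1\sqrt{sd}\ge L/\sqrt s$ at that time. All the $\Delta_i$ are then positive. Hence $V^-_{t_1}\le n_h$ and $V^+_{t_1}\le\exp(C\theta\sqrt{sd})$.

Finally, $T_0\theta\sqrt{sd}\le CL^2\epsilon^{-3/4}\sqrt d\,n_h=o(n_vn_h)$, and also $t_1=o(n_vn_h)$. For $n_vn_h\le t\le H$ we conclude that $\mathbb EV^\pm_t\le CHn_he^{3L^2}$. By Markov's inequality, w.o.p. both potentials stay below $e^{4L^2}$ throughout this interval. Thus $|\Delta_i|\le4\zeta$ for every $i$. Lemmas 7 and 8 complete the proof. ∎

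### A.4 Retrieval

Let $M=\lfloor\log(3\eta_1s)/\log(1-\epsilon)\rfloor$. By (S2), every neuron has won at least $M$ times by time $t_1$. Call its last $M$ winning times its *list*. We have $M=O(L/\epsilon)$ and $\epsilon M\to\infty$. Everything outside the list, including the initial weight, contributes at most $(1-\epsilon)^M\le\eta\epsilon$ to any weight.

**Lemma 9.** *Let $t$ be a deterministic time with $\tau_t=(H-t)/T_0$ bounded, and let $\tilde x$ be a cue of level $c$ for $x_t$. With probability $1-o(1)$, the following hold at time $H$.*

1. *$w_{it}=\epsilon(e^{-\tau_t}\pm\eta)$ for all $i\in Z_t$.*
2. *No two lists of neurons in $Z_t$ share any time other than $t$.*
3. *$W_i\cdot\tilde x=csd\,(s+w_{it}\pm\eta\epsilon)$ for all $i$. In particular, the cue activates exactly $Z_t$.*

*Proof.* By Proposition 5, the number of later wins of any neuron can be coupled between two binomial variables with means $(1\pm\eta)\tau_t/\epsilon$, outside an event of negligible probability. Chernoff's bound gives item 1.

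At time $t-1$, at most $n_hMK$ pairs of neurons have intersecting lists. By Proposition 5, $Z_t$ contains such a pair with probability at most $2MK^3/n_h+\mathrm{negl}$. Two neurons of $Z_t$ win together after time $t$ with probability $O(K^2T_0(K/n_h)^2)$. Both bounds are $O(L^4/(sf^3n_h))$, which proves item 2.

The cue is itself a uniform pattern of density $cs$, independent of the other patterns. Hence w.o.p., for all $i$ and $t'\neq t$,

$$\langle x_t,\tilde x\rangle_i=\langle\mathbf 1,\tilde x\rangle_i=(1\pm\eta)csd,\qquad\langle x_{t'},\tilde x\rangle_i=(1\pm\eta)cs^2d.$$

Substituting in (S1) and using (S2) gives item 3. ∎

For the ensemble $Z$ activated by the cue, let

$$Y_j=\frac1{\epsilon Kf}\sum_{i\in Z}W'_{ji}$$

be the normalized input to visible neuron $j$. Call $j$ *active* if $x_{tj}=1$.

**Proposition 10.** *Suppose that $\tau_t\to\tau<\infty$. Fix $\delta>0$ and $y>0$. With probability $1-o(1)$:*

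1. *All but $\delta k$ active coordinates satisfy $|Y_j-\lambda-e^{-\tau}|\le\delta$.*
2. *If $y>\lambda$ and $\kappa I_\lambda(y)>1$, at most $\delta k$ inactive coordinates have $Y_j\ge y$. If $y<\lambda$ and $\kappa I_\lambda(y)>1$, at most $\delta k$ inactive coordinates have $Y_j\le y$.*
3. *If $y>\lambda$ and $\kappa I_\lambda(y)<1$, at least $k$ inactive coordinates have $Y_j\ge y$.*

*Proof.* The ensemble and its lists depend on the patterns. We handle this by considering all possibilities at once. A *configuration* is a set $Z$ of $K$ neurons together with, for each $i\in Z$, distinct times $t(i,0),\dots,t(i,M-1)\le H$. Put $F_{ij}=\mathbf 1\{j\in F_i\}$ and

$$Y^\iota_j=\frac1{Kf}\sum_{i\in Z}F_{ij}\Big(\iota+\sum_{l<M}(1-\epsilon)^lx_{t(i,l),j}\Big).$$

For the actual configuration, $Y_j$ lies between the values for $\iota=0$ and $\iota=(1-\epsilon)^M/\epsilon\to0$.

For a fixed configuration, define the *Bernoulli model* as follows. Keep $x_t$ fixed. Give the other listed patterns independent Bernoulli($s$) entries, and give the $K$ connection rows independent Bernoulli($f$) entries. Different coordinates $j$ are then independent.

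Conditioning each of these vectors on having the correct sum recovers the true law. Each condition has probability at least $1/(n_v+1)$, since the correct sum is the binomial mode. There are at most $(n_hH^M)^K$ configurations, and

$$(n_hH^M)^K(n_v+1)^{K(M+1)}=e^{O(KML)}=e^{o(k)}, \tag{S9}$$

because $KML/k=O(L^3/(fs^2n_v))$. It therefore suffices to bound each failure probability by $e^{-\Omega(k)}$ in the Bernoulli model, uniformly over configurations satisfying items 1 and 2 of Lemma 9.

Take any sequence of such configurations. The $K$ summands of $Y^\iota_j$ are independent. For active $j$, its mean tends to $\lambda+e^{-\tau}$ and its variance is $O(1/\ell)$.

For inactive $j$, the logarithmic moment generating function of the inner bracket is

$$\theta\iota+\sum_{l<M,\ t(i,l)\ne t}\log\big(1+s(e^{\theta(1-\epsilon)^l}-1)\big)\ \longrightarrow\ \lambda\int_0^\infty\big(e^{\theta e^{-v}}-1\big)\,dv.$$

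Consequently $(Kf)^{-1}\log\mathbb E\exp(\theta KfY^\iota_j)\to\Lambda(\theta)$ for every real $\theta$. When such a limit is finite and differentiable everywhere, the Gärtner–Ellis theorem [S7, Theorem 2.3.6] gives a large deviation principle whose rate function is its Legendre transform. Since $Kf\sim\kappa\ell$,

$$P(Y^\iota_j\ge y)=s^{\kappa I_\lambda(y)+o(1)}\quad(y>\lambda),\qquad P(Y^\iota_j\le y)=s^{\kappa I_\lambda(y)+o(1)}\quad(0<y<\lambda).$$

The exceptional counts in items 1 and 2 are thus binomial with mean $o(k)$. The count in item 3 is binomial, and its mean divided by $k$ tends to infinity. By Chernoff's bound, each assertion fails with probability at most $e^{-k}$ for large $n_v$. ∎

We can now prove the main result.

*Proof of Theorem 1.* By passing to subsequences, we may assume that $a/T_0\to\tau\in[0,\infty]$. Below, $\delta'>0$ is an arbitrarily small constant.

*Young memories.* Suppose that $\kappa I_\lambda(\lambda+e^{-\tau})>1$. Choose $y\in(\lambda,\lambda+e^{-\tau})$ with $\kappa I_\lambda(y)>1$. By Proposition 10, at least $(1-\delta')k$ active coordinates and at most $\delta'k$ inactive ones reach $y$. The output either contains all coordinates that reach $y$ or consists only of such coordinates. In both cases $\rho\ge1-\delta'$.

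*Old memories.* Suppose that $\tau<\infty$ and $\kappa I_\lambda(\lambda+e^{-\tau})<1$. Choose $y>\lambda+e^{-\tau}$ with $\kappa I_\lambda(y)<1$. At least $k$ coordinates reach $y$, and at most $\delta'k$ of them are active. Hence $\rho\le\delta'$.

*Very old memories.* Suppose that $\tau=\infty$. The cue may now activate a different ensemble, so we consider all configurations. By Proposition 5, $\max_iw_{it}=o(\epsilon)$ w.o.p. Put

$$B_{ij}=\sum_{l<M,\ t(i,l)\ne t}(1-\epsilon)^lx_{t(i,l),j},\qquad \bar B_j=\frac1K\sum_{i\in Z}B_{ij},\qquad \hat Y_j=\frac1{Kf}\sum_{i\in Z}F_{ij}B_{ij}.$$

Then $\hat Y_j\le Y_j\le\hat Y_j+o(1)\sum_{i\in Z}F_{ij}/(Kf)$.

In the Bernoulli model, $\mathbb EB_{ij}\to\lambda$ and $\mathbb EB_{ij}^2\le C$. Conditioning on the $B_{ij}$ and applying Chebyshev's inequality shows that $\hat Y_j-\bar B_j\to0$ in probability. Let $y_0$ be a $(1-\delta')$-quantile of $\bar B_j$. By the Paley–Zygmund inequality, $y_0\ge\lambda/2$ when $\delta'$ is small enough.

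Fix $\nu>0$ with $\kappa\nu^2<1/2$, and put $y=(1+\nu/2)y_0$. The upper bound on $Y_j$ reaches $y$ with probability at most $\delta'+o(1)$.

If we raise the connection probability to $(1+\nu)f$, then $\hat Y_j-(1+\nu)\bar B_j\to0$ in probability. Under this law, $\hat Y_j\ge y$ has probability at least $\delta'/2$. The likelihood ratio for the $K$ connections to $j$ has second moment $(1+\nu^2f/(1-f))^K\le s^{-1/2}$. By Cauchy–Schwarz, the original probability of $\hat Y_j\ge y$ is at least $\delta'^2\sqrt s/4\gg s$.

Chernoff's bound and (S9) now show that at least $k$ inactive coordinates and at most $2\delta'k$ active ones reach $y$. Hence $\rho\le2\delta'$.

*Patterns never stored.* The frozen network has at most $n_h^K=e^{o(k)}$ possible outputs. An independent pattern shares $\delta'k$ ones with a given output with probability at most $2^ks^{\delta'k}$. A union bound gives $\rho\to0$. ∎

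*Proof of Corollary 2.* By (3), $\lambda\tau_*/\kappa=\lambda\tau_*I_\lambda(\lambda+e^{-\tau_*})$. Every $\tau_*>0$ arises from some $\kappa$, which gives the formula for $\Gamma$.

The integral in (2) equals $\sum_{p\ge1}\theta^p/(p\cdot p!)$. Take $\lambda=0.3$, $\tau=0.61$ and $\theta=1.09$. Then $\Lambda(\theta)<0.5575$ and $\theta(\lambda+e^{-\tau})>0.9192$, so $\Gamma>0.183\times0.3617>0.066$. For $\theta\ge0$ we have $\Lambda(\theta)\ge\lambda\theta+\lambda\theta^2/4$. Hence $I_\lambda(\lambda+e^{-\tau})\le e^{-2\tau}/\lambda$, and $\Gamma\le1/(2e)$.

W.o.p. any two patterns share fewer than $k/3$ ones. One output can then match only one pattern with accuracy above $2/3$. The 1-winner network has at most $fn_h$ outputs, which proves item 1.

Given a half cue, the missing ones are uniformly placed. A fixed map recovers at least $k/4$ of them with probability at most $2^{k/2}(2s)^{k/4}$, independently for each pattern. Put $m=\lfloor3B/(k\ell)\rfloor+1$. The probability that one of the $2^B$ maps succeeds on $m$ patterns is at most

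$$2^BH^me^{-(1/4-o(1))mk\ell}.$$

This tends to zero because $(\log2)/3<1/4$, which proves item 2. ∎

## B Theoretical Analysis of Ensemble-Based Attention

*Proof of Theorem 4.* Choose $\delta_0\in(0,\lambda)$ with $R(36\delta_0^2+32\delta_0)\le\delta^2$. Set the threshold of $\psi$ to $3\delta_0$. Choose $\kappa_0$ so that $\kappa_0I_\lambda(\lambda\pm\delta_0)>1$. By passing to subsequences, we may assume that $\omega_t$ converges for each $t\in A$.

The ensembles depend only on the keys, so Proposition 5 and items 1 and 2 of Lemma 9 are unchanged. The proofs of item 3 and of Proposition 10 are uniform over the coefficients and configurations. They therefore apply to the values and items as well. With probability $1-o(1)$, all these conclusions hold for every $t\in A$. By Proposition 5, the ensembles $Z_t$, $t\in A$, are also pairwise disjoint with probability $1-O(K^2/n_h)$. We work on these events, which do not depend on the coefficients $q_t,e_t$.

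*Attention weights.* Distinct patterns overlap in at most $2sk$ positions w.o.p. The baseline logits are thus $\omega_tq_t\pm\eta$ for $t\in A$ and $\pm\eta$ otherwise. By Lemma 9, after subtraction of a common constant, the hidden logits are $\omega_tq_t\pm\eta$ on $Z_t$ and $\pm\eta$ outside these ensembles.

The largest logit is at least $L^2-\eta$. Hence both softmax functions put negligible mass outside the selected items or ensembles, and

$$\tilde\alpha_i=(1\pm\eta)\alpha_t/K\qquad(i\in Z_t,\ t\in A).$$

Likewise, $g_t=\omega_te_t\pm\eta$ for $t\in A$ and $g_t=\pm\eta$ otherwise. Up to a common constant, $\tilde g_i$ has the same values on $Z_t$ and outside the ensembles, respectively. The constant cancels in $\tilde\alpha'$. Thus $\tilde\alpha'_i=(\alpha'_t\pm\eta)/K$ on $Z_t$, and the remaining entries of $\alpha'$ and $\tilde\alpha'$ have negligible total magnitude. Both $\sum_t\alpha_t$ and $\sum_t|\alpha'_t|$ are at most 2.

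*Readout.* Consider the value weights; the other two matrices are treated identically. By Proposition 10, for all but $2R\delta_0k$ coordinates $j$, we have for every $t\in A$

$$\Big|\frac1K\sum_{i\in Z_t}\Big(\frac{W^v_{ij}}{\epsilon f}-\lambda\Big)-\omega_tv_{tj}\Big|\le\delta_0+o(1).$$

The weights are nonnegative, so on these coordinates the errors of size $\eta/K$ in the hidden vector contribute $o(1)$ to (6). The neurons outside the ensembles contribute negligibly. The argument of $\psi$ is therefore within $3\delta_0$ of the target coordinate.

Up to negligible terms, the target has entries in $[-2,2]$ and is supported on at most $Rk$ coordinates. On the nonexceptional coordinates, the error after applying $\psi$ is zero outside this support and at most $6\delta_0$ on it. On the exceptional coordinates it is at most 4. The total squared error is thus at most $Rk(36\delta_0^2+32\delta_0)$. Decreasing $\delta_0$ at the outset absorbs the negligible terms and gives the bound $\delta^2k$. ∎

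## Supplementary References

[S1] Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58.

[S2] Chatterjee, S. (2006). A generalization of the Lindeberg principle. *Ann. Probab.*, 34.

[S3] Chernozhukov, V., Chetverikov, D., and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.*, 41.

[S4] Ding, Y., Li, Q., Shi, Y., Sun, L., and Zhang, L. (2025). Gaussian multiplier bootstrap procedure for the $k$th largest coordinate of high-dimensional statistics. arXiv:2508.14400.

[S5] Shaked, M. and Shanthikumar, J. G. (2007). *Stochastic Orders*. Springer.

[S6] Peres, Y., Talwar, K., and Wieder, U. (2015). Graphical balanced allocations and the $(1+\beta)$-choice process. *Random Structures & Algorithms*, 47.

[S7] Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer.
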